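# The Round Complexity of Distributed Weight Selection by Schatten Norm Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The performance of an average consensus protocol depends on the weights placed on the links of the network. El Chamie, Neglia and Avrachenkov proposed to select the weight matrix $W$ by minimizing $\mathrm{Tr}(W^p)$ for an even integer $p$. They showed that one gradient step uses information from only $p/2$ hops away. We determine how many communication rounds the whole minimization requires, in the worst case over networks with at most $n$ nodes, when nodes know $n$ and message size and local computation are unrestricted. For every fixed even $p$ and every fixed relative error in $\mathrm{Tr}(W^p)$, the answer is $\Theta(n^{1/(p+1)})$. Thus $p=2$, which has the most local gradient, gives the least local problem. We also find the best possible error after $r$ rounds, up to factors depending only on $p$, for all $r$ up to a small constant times $n^{1/3}$. The lower bounds hold for randomized algorithms, and the matching algorithm is deterministic.

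**Key-words:** average consensus, weight selection, Schatten norm, locality, lower bounds

## 1 Introduction

When the nodes of a network solve an optimization problem together, information travels one hop per round. The locality of a method therefore depends on two things: how far a node must look during one iteration, and how many iterations are needed. The update rule shows the first. The product of the two is bounded below by the problem itself.

We study this bound for weight selection in average consensus. The weights with the best asymptotic speed solve a non-smooth convex program [1]. El Chamie, Neglia and Avrachenkov [2] replaced its objective by $\mathrm{Tr}(W^p)$, the $p$-th power of the Schatten $p$-norm. The gradient of this function at a link depends only on weights within $p/2$ hops, so they use $p$ to balance locality against quality. They prove that their projected gradient method converges, but give no bound on the number of iterations. This leaves open whether their method, or a better one, can come close to the minimum in a number of rounds that depends only on $p$.

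We show that none can, and we determine what is achievable. Let $\varepsilon_p(n,r)$ be the smallest relative error in $\mathrm{Tr}(W^p)$ that an $r$-round algorithm can guarantee on networks with at most $n$ nodes. Nodes know $n$, and message size and local computation are unrestricted. For every even $p$ there is $c>0$ such that, for $1\le r\le c\,n^{1/3}$,

$$
\varepsilon_p(n,r)\asymp
\begin{cases}
n/r^{p+1} & \text{if } r\le n^{1/(p+1)},\\[2pt]
\left(n/r^{p+1}\right)^{2/(p-2)} & \text{if } r\ge n^{1/(p+1)},
\end{cases}
\tag{1}
$$

with constants depending only on $p$. The second case occurs only for $p\ge4$.

Reaching any fixed relative error, large or small, takes $\Theta(n^{1/(p+1)})$ rounds. This is $\Theta(n^{1/3})$ for $p=2$ and $\Theta(n^{1/5})$ for $p=4$. On large worst-case networks, raising $p$ makes each gradient step less local and the minimization as a whole more local. These statements concern the objective $\mathrm{Tr}(W^p)$, not the second eigenvalue of $W$.

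Section 2 defines the problem and the model, and Section 3 reviews earlier work. Section 4 proves the lower bound. Section 5 gives the matching algorithm, and Section 6 concludes.

## 2 Problem Formulation

The network is a connected undirected graph $G=(V,E)$ with at most $n$ nodes. Let $\mathcal C_G$ be the set of real matrices whose entry $(u,v)$ is zero whenever $u\ne v$ and $(u,v)\notin E$. Let $\mathcal S_G$ be the set of symmetric matrices in $\mathcal C_G$. A matrix $W$ is *feasible* if $W\in\mathcal S_G$ and $W\mathbf 1=\mathbf 1$. Negative entries are allowed.

Fix an even integer $p\ge2$. The problem of [2] is

$$
\text{minimize } f(W)=\mathrm{Tr}(W^p)\quad\text{over feasible } W. \tag{2}
$$

We write $W_{(p)}$ for its solution and $f^*\ge1$ for its value.

The objective has a direct meaning for the protocol $\mathbf x(t+1)=W\mathbf x(t)$. If the initial values are uncorrelated, with a common mean and unit variance, then $f(W)-1$ is the expected squared distance from $\mathbf x(p/2)$ to $x_{ave}\mathbf 1$, where $x_{ave}$ is the average of the initial values.

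| Symbol | Description |
|---|---|
| $N(u,t)$ | nodes within $t$ hops of $u$, including $u$ |
| $\Vert A\Vert_t$ | Schatten $t$-norm ($t=2$ is Frobenius); $\ell_t$-norm for vectors |
| $\langle A,B\rangle$ | $\mathrm{Tr}(A^TB)$ |
| $P_S$ | diagonal projection on the node set $S$ |
| $A_S$ | $P_SAP_S$; the matrix $A$ is *supported on* $S$ if $A=A_S$ |
| $q,\ k$ | $q=p/(p-1)$ and $k=p/2-1$ |
| $\eta(t)$ | $n/t^{p+1}$ |
| $a\lesssim b$ | $a\le Kb$ with $K$ depending only on $p$ |
| $a\asymp b$ | $a\lesssim b$ and $b\lesssim a$ |

Unless stated otherwise, all constants depend only on $p$.

### 2.1 Communication Model

We use the LOCAL model [3]. Nodes have distinct identifiers and know $n$. In an *$r$-round algorithm*, each node $u$ outputs its row of $W$ as a function of the identifiers, neighbor lists and random bits of the nodes in $N(u,r)$. The rows must form a feasible matrix.

The relative error on $G$ is $\mathbb E f(W)/f^*-1$. We define $\varepsilon_p(n,r)$ as the infimum, over $r$-round algorithms, of the largest relative error on a network with at most $n$ nodes.

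### 2.2 Facts on Schatten Norms

We use Hölder's inequality and duality for Schatten norms, together with two further standard facts.

The first is the pinching inequality [4]. If the sets $S_i$ are pairwise disjoint, and so are the sets $S_i'$, then for $t\ge1$,

$$
\sum_i\|P_{S_i}AP_{S_i'}\|_t^t=\Big\|\sum_iP_{S_i}AP_{S_i'}\Big\|_t^t\le\|A\|_t^t. \tag{3}
$$

In particular, $\sum_u|A_{uu}|^t\le\|A\|_t^t$.

The second is Matsaev's theorem on triangular truncation [5, Ch. III]. For every matrix $A$ and every ordered partition $(S_i)$ of its index set,

$$
\Big\|\sum_{j<i}P_{S_i}AP_{S_j}\Big\|_p\lesssim\|A\|_p. \tag{4}
$$

## 3 Related Work

Xiao and Boyd [1] formulated fastest averaging as a semidefinite program. Problem (2) and its distributed gradient method come from [2], and a Newton method for it appears in [6]. Rokade and Kalaimani [7] compute the fastest averaging weights by distributed ADMM. We know of no earlier lower bound on the number of rounds for (2), and of no upper bound sublinear in $n$ that holds on all graphs.

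Other lower bounds in this area address different tasks. Olshevsky and Tsitsiklis [8] bound the time of the averaging itself. Arjevani and Shamir [9] let an adversary choose the local cost functions. In (2) the cost function is fixed, and the graph is the only input. Rebeschini and Tatikonda [10] study how local perturbations affect the solutions of strongly convex network problems, and prove exponential decay for flows on expanders.

Several problems that resemble (2) admit constant-factor approximations in polylogarithmically many rounds. Examples are packing and covering linear programs [11] and $\ell_p$-norm load balancing [12]. By (1), problem (2) does not.

Our proofs borrow the following ideas.

- The lower bound is a quantitative form of the parity argument showing that a path cannot be 2-colored locally [3].
- Averaging local solutions over overlapping clusters is used in [11], and cut probabilities governed by the growth of balls are used in [13].
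- The refinement step follows the scheme of Adil, Kyng, Peng and Sachdeva [14] for vector $\ell_p$-norms. Lemma 8 is a matrix analogue of their basic inequality. Its proof adapts Dyson's argument for traces of words [15].

The new ingredients are Lemma 4, which bounds the cost of restoring symmetry at the boundary of a cluster, and the cover in Lemma 5, which places the boundaries where this cost is small.

## 4 A Lower Bound for Schatten Norm Minimization

Given $1\le r\le c\,n^{1/3}$ with $c$ small, set

$$
\ell=r+2,\qquad L=2\ell,\qquad d=\lfloor n/L\rfloor,\qquad n'=Ld.
$$

Then $L\le 6r$ and $n/2\le n'\le n$. Let $\sigma\in[0,1/2]$ be such that $\sigma d$ is an integer. Take disjoint layers of nodes $V_0,\dots,V_{L-1}$ with $|V_t|=d(1+(-1)^t\sigma)$.

We build two graphs on these $n'$ nodes. In each, the layers are put in a row and any two consecutive layers are joined by all possible links. The orders are

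$$
G:\ V_0,V_1,\dots,V_{L-1},\qquad\qquad G':\ V_1,\dots,V_{L-1},V_0 .
$$

Good weights pair up consecutive layers. The pairing differs between $G$ and $G'$, and the middle layer cannot tell which one applies. The next two lemmas make this precise.

**Lemma 1.** *On both graphs, $f^*\le n'\sigma^p+L$.*

*Proof.* Pair consecutive layers, starting from one end. Give weight $1/d$ to the links inside a pair and weight $0$ to the other links. The self-weights are then $\sigma$ on even layers and $-\sigma$ on odd layers.

In each pair, the vectors that sum to zero on both layers give $2d-2$ eigenvalues $\pm\sigma$. On vectors constant on each layer, the matrix acts as $\begin{pmatrix}\sigma&1-\sigma\\1+\sigma&-\sigma\end{pmatrix}$, which has eigenvalues $\pm1$. Summing over the $L/2$ pairs gives the bound. ∎

Let $\chi_u=(-1)^t$ for $u\in V_t$. For a feasible $W$, put $y_u=\chi_uW_{uu}-\sigma$.

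**Lemma 2.** *On both graphs, $\sum_uy_u=0$. For every $r$-round algorithm with finite expected cost, $\mathbb E\|y\|_1\ge d(1-\sigma^2)$ on at least one of the two graphs.*

*Proof.* Multiply the constraint $(W\mathbf 1)_u=1$ by $\chi_u$ and sum over a set $S$. Every link joins nodes of opposite signs, so the links inside $S$ cancel, and

$$
\sum_{u\in S}y_u=\sum_{u\in S}(\chi_u-\sigma)-\sum_{u\in S,\ v\notin S}\chi_uW_{uv}. \tag{5}
$$

Taking $S=V$ gives the first claim, since $\sum_u\chi_u=n'\sigma$.

Now take $S=V_0\cup\dots\cup V_{\ell-1}$ in $G$, and $S=V_1\cup\dots\cup V_{\ell-1}$ in $G'$. In both cases the links leaving $S$ are those between $V_{\ell-1}$ and $V_\ell$. Their weights are part of the output of the nodes of $V_\ell$.

The neighbor lists of the two graphs differ only on $V_0\cup V_1\cup V_{L-1}$, which is at least $\ell-1>r$ hops from $V_\ell$. So the last sum in (5) has the same distribution in both graphs. The expectations of the two left-hand sides therefore differ by $|V_0|(1-\sigma)=d(1-\sigma^2)$, and one of them is at least half of this in absolute value. Finally, $\sum_uy_u=0$ implies $\|y\|_1\ge2\,|\sum_{u\in S}y_u|$. ∎

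**Proposition 1.** *There is $c\in(0,1)$ such that the following holds for $1\le r\le c\,n^{1/3}$. If $\eta(r)\ge1$, then $\varepsilon_p(n,r)\gtrsim\eta(r)$. If $\eta(r)\le1$, which forces $p\ge4$, then $\varepsilon_p(n,r)\gtrsim\eta(r)^{2/(p-2)}$.*

*Proof.* We may assume that the algorithm has finite expected cost. For each choice of $\sigma$ we work on the graph given by Lemma 2. By (3),

$$
f(W)\ge\sum_u(\sigma+y_u)^p .
$$

First take $\sigma=0$. Jensen's inequality gives $\mathbb Ef(W)\ge n'(d/n')^p=n'/L^p$. Since $f^*\le L$,

$$
1+\varepsilon_p(n,r)\ \ge\ n'/L^{p+1}\ \gtrsim\ \eta(r). \tag{6}
$$

For $p=2$ we have $\eta(r)\ge c^{-3}$, so (6) proves the claim when $c$ is small.

Let $p\ge4$, and put $\sigma_0=(2L^3/n')^{1/(p-2)}$. For small $c$ we have $\sigma_0\le1/4$. Moreover $\sigma_0d\ge(2L^3/n')\,d\ge1$, so there is an admissible $\sigma\in[\sigma_0,2\sigma_0]$.

Convexity of $t\mapsto t^{p/2}$ on $[0,\infty)$ gives $x^p\ge\sigma^p+\frac p2\sigma^{p-2}(x^2-\sigma^2)$ for all real $x$. Using $\sum_u y_u=0$, the bound $\|y\|_2^2\ge\|y\|_1^2/n'$ and Lemma 2, we get

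$$
\mathbb Ef(W)\ \ge\ n'\sigma^p+\tfrac p2\sigma^{p-2}\,\mathbb E\|y\|_2^2\ \ge\ n'\sigma^p+2\cdot\frac{2L^3}{n'}\cdot\frac{9d^2}{16n'}\ \ge\ n'\sigma^p+2L .
$$

Lemma 1 then yields

$$
\varepsilon_p(n,r)\ \ge\ \frac{L}{n'\sigma^p+L}\ \ge\ \frac1{1+2^{p+1}L^2\sigma_0^2}.
$$

Since $L^2\sigma_0^2=(2L^{p+1}/n')^{2/(p-2)}$, this shows $\varepsilon_p(n,r)\gtrsim\min\{1,\eta(r)^{2/(p-2)}\}$. That is the claim when $\eta(r)\le1$. When $\eta(r)\ge1$ it gives $\varepsilon_p(n,r)\gtrsim1$, and the claim follows from (6). ∎

**Remark.** An iteration of the gradient method of [2] takes $O(p)$ rounds. Started from locally computed weights, the method therefore needs $\Omega(n^{1/(p+1)})$ iterations in the worst case to come within a fixed factor of $f^*$, whatever stepsize sequence is fixed in advance. The graphs $G$ and $G'$ are isomorphic, so telling the nodes the maximum degree, the diameter or the spectrum does not help.

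Bound (6) also holds if (2) is restricted to nonnegative matrices for which the protocol converges. For $\sigma=0$ the matrix of Lemma 1 is nonnegative, and mixing in an arbitrarily small amount of the Metropolis matrix makes it convergent.

## 5 A Distributed Algorithm Matching the Lower Bound

The algorithm covers the network by overlapping clusters, solves a convex program on each cluster, and averages the results. Cutting the links at the boundary of a cluster changes the row sums. We first bound the cost of repairing them, and then choose the clusters so that the total cost is small.

### 5.1 Repairing the Row Sums

**Lemma 3.** *Let sets $T_i\subseteq V$ and weights $\theta_i\ge0$ satisfy $\sum_{i:\,u\in T_i}\theta_i\le\delta$ for every node $u$.*

*(a) For every matrix $A$ and every $t\ge1$, $\ \sum_i\theta_i\|A_{T_i}\|_t^t\le\delta\|A\|_t^t$.*

*(b) If each $B_i$ is supported on $T_i$, then $\|\sum_i\theta_iB_i\|_p^p\le\delta^{p-1}\sum_i\theta_i\|B_i\|_p^p$.*

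*Proof.* Let $A$ be symmetric. Jensen's inequality gives $|x^TAx|^t\le x^T|A|^tx$ for every unit vector $x$. Summing over an orthonormal eigenbasis of $A_T$ in $\mathbb R^T$ gives $\|A_T\|_t^t\le\sum_{u\in T}(|A|^t)_{uu}$, and (a) follows. For general $A$, apply this to $\begin{pmatrix}0&A\\A^T&0\end{pmatrix}$ with two copies of each $T_i$.

For (b), Hölder's inequality and (a) give, for every $A$,

$$
\Big\langle\sum_i\theta_iB_i,A\Big\rangle\le\sum_i\theta_i\|B_i\|_p\|A_{T_i}\|_q\le\Big(\sum_i\theta_i\|B_i\|_p^p\Big)^{1/p}\delta^{1/q}\|A\|_q .
$$

Duality completes the proof. ∎

The next lemma replaces a matrix by a symmetric one with the same row sums. Moving the row sums to the diagonal would not suffice: on a star with $s$ nodes this can multiply $\|\cdot\|_p^p$ by about $s^{p/2}$.

**Lemma 4.** *Let $T\subseteq V$ satisfy $|N(u,p/2)|\le s$ for all $u\in T$. For every $B\in\mathcal C_G$ supported on $T$ there is $Y\in\mathcal S_G$ supported on $T$ such that*

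$$
Y\mathbf 1=B\mathbf 1\qquad\text{and}\qquad\|Y\|_p^p\lesssim s\,\|B\|_p^p .
$$

*Proof.* We may assume that $T$ is nonempty, so $s\ge1$. All matrices below are indexed by $T$.

Let $Y$ minimize $\|Y\|_p^p$ subject to the support, symmetry and row-sum constraints, which a diagonal matrix can satisfy. Put $M=Y^{p-1}$ and $y_u=M_{uu}$. For each link $(u,v)$ inside $T$, the derivative in the direction $(e_u-e_v)(e_u-e_v)^T$ vanishes. Hence

$$
2M_{uv}=y_u+y_v\qquad\text{if } u=v \text{ or } (u,v)\in E. \tag{7}
$$

It follows that $\|Y\|_p^p=\langle Y,M\rangle=y^TY\mathbf 1=y^TB\mathbf 1$. Since $\|M\|_q=\|Y\|_p^{p-1}$, it suffices to prove

$$
\Big|\sum_{u,v}B_{uv}\,y_u\Big|\lesssim s^{1/p}\|B\|_p\|M\|_q. \tag{8}
$$

For $i\in\mathbb Z$ let $S_i=\{u:2^i\le|y_u|<2^{i+1}\}$, and let $S_{-\infty}=\{u:y_u=0\}$. Rows $u\in S_{-\infty}$ contribute nothing to (8). We split the other terms into two groups.

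*Comparable values.* Consider $u\in S_i$ and $v\in T_i:=S_{i-1}\cup S_i\cup S_{i+1}$. Let $B'=B_{T_i}$, and let $\Pi=\cdots B'^TB'$ be the alternating product with $p/2$ factors. Then $\Pi^T\Pi=(B'^TB')^{p/2}$, and each row of $\Pi$ has at most $s$ nonzero entries. Jensen's inequality, followed by Cauchy–Schwarz in each row, gives

$$
\left(\frac{\|B'\mathbf 1\|_2^2}{|T_i|}\right)^{p/2}\le\frac{\|\Pi\mathbf 1\|_2^2}{|T_i|}\le\frac{s\|\Pi\|_2^2}{|T_i|}=\frac{s\|B'\|_p^p}{|T_i|}.
$$

Thus $\|B'\mathbf 1\|_1\le s^{1/p}|T_i|^{1/q}\|B'\|_p$. The terms of this group contribute at most

$$
s^{1/p}\sum_i2^{i+1}|T_i|^{1/q}\|B_{T_i}\|_p\ \lesssim\ s^{1/p}\|y\|_q\|B\|_p .
$$

Here we used Hölder's inequality, Lemma 3(a) with $\delta=3$, and the bound $2^{i+1}\le4|y_v|$ for $v\in T_i$. By (3), $\|y\|_q\le\|M\|_q$.

*Separated values.* Consider a link with $u\in S_i$ and $v\in S_j$, where $i,j\in\mathbb Z$ and $|i-j|\ge2$. Let $z_{uv}$ be whichever of $y_u,y_v$ has the smaller modulus, and let $x_{uv}$ be its ratio to the other one. By (7),

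$$
z_{uv}=2M_{uv}\frac{x_{uv}}{1+x_{uv}}=-2M_{uv}\sum_{m\ge1}(-x_{uv})^m .
$$

Multiplying the block $S_i\times S_j$ entrywise by $x_{uv}^m$ amounts to multiplying it on the left and on the right by diagonal matrices. The product of their operator norms is at most $2^{-(|i-j|-1)m}$. Therefore

$$
\Big|\sum_{u\in S_i,\,v\in S_j}B_{uv}z_{uv}\Big|\le2^{3-|i-j|}\,\|P_{S_i}BP_{S_j}\|_p\,\|P_{S_i}MP_{S_j}\|_q .
$$

Sum first over the pairs with a fixed difference $i-j$, using Hölder's inequality and (3), and then over the differences. The total is $\lesssim\|B\|_p\|M\|_q$.

Now $y_u=z_{uv}$ if $j\ge i+2$, and $y_u=2M_{uv}-z_{uv}$ if $j\le i-2$. For a link with $v\in S_{-\infty}$ we have $y_u=2M_{uv}$. So it only remains to bound $2\langle B^-,M\rangle$, where $B^-$ keeps the blocks of $B$ with $i\in\mathbb Z$ and $-\infty\le j\le i-2$.

The matrix $B^-$ is the triangular truncation of $B$ minus $\sum_{i\in\mathbb Z}P_{S_i}BP_{S_{i-1}}$. By (3) and (4), $\|B^-\|_p\lesssim\|B\|_p$. This proves (8). ∎

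### 5.2 Choice of the Clusters

In Sections 5.2–5.4 we fix an integer scale $\rho\ge p$ and write $\eta=\eta(\rho)$. For $j\ge0$ put

$$
s_j=\frac{10p\,n}{2^j\rho},\qquad \delta_j=\frac{3^{p+2}\,2^{j/(p+1)}}{\rho},\qquad\gamma=2^{-1/(2p+2)} .
$$

These numbers satisfy

$$
s_j\,\delta_j^{\,p}\asymp\gamma^{2j}\eta. \tag{9}
$$

**Lemma 5.** *There are finitely many clusters $C\subseteq V$ with weights $\theta_C>0$, and disjoint node sets $U_0,U_1,\dots$, with the following properties.*

*(a) Each cluster has an owner $a$ with $C\subseteq N(a,10\rho)$. In $O(\rho)$ rounds, every node can compute the clusters it owns, their weights and the sets $C\cap U_j$.*

*(b) The uncovered weight $\psi(u)=1-\sum_{C\ni u}\theta_C$ satisfies $0\le\psi(u)\le\eta/|N(u,p/2)|$.*

*(c) Every node of $C$ with a neighbor outside $C$ lies in some $U_j$.*

*(d) Let $T_{C,j}$ be the set of endpoints of the links from $C\cap U_j$ to $V\setminus C$. Every $v\in T_{C,j}$ has $|N(v,p/2)|\le s_j$, and every $v\in V$ has $\sum_{C:\,v\in T_{C,j}}\theta_C\le\delta_j$.*

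*Proof.* Let $\nu(u)=|N(u,3\rho)|$, and call $u$ *thin* if $|N(u,p)|\le10p\,\nu(u)/\rho$. Let $U_j$ be the set of thin nodes with $2^{-j-1}n<\nu(u)\le2^{-j}n$.

Give a link length $1$ if both its endpoints are thin, and length $0$ otherwise. Let $\mathrm{len}(a,u)$ be the resulting shortest-path distance. It is at most the hop distance.

We claim that a path which starts at $u_0$ and reaches hop distance $\rho$ from $u_0$ has length at least $\rho/2$. For each $t=1,\dots,\rho$, select a link of the path that joins hop distances $t-1$ and $t$. Count the $2\rho$ endpoints $x$ with multiplicity. At most two lie at each distance, so the balls $N(x,p)\subseteq N(u_0,2\rho)$ cover each node at most $2(2p+1)\le5p$ times.

On the other hand $\nu(x)\ge|N(u_0,2\rho)|$, so an endpoint that is not thin has $|N(x,p)|>10p\,|N(u_0,2\rho)|/\rho$. Hence at most $\rho/2$ endpoints are not thin, which proves the claim. Applying the claim repeatedly shows that a path from $a$ of length less than $5\rho$ stays inside $N(a,10\rho)$.

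Now define

$$
\kappa_a(u)=\big(5\rho-\mathrm{len}(a,u)\big)_+^{\,p+1},\qquad Z(u)=n+\sum_{a\in V}\kappa_a(u),\qquad\varphi_a(u)=\frac{\kappa_a(u)}{Z(u)} .
$$

Let $t_1<t_2<\cdots$ be the positive values of $\varphi_a$, and let $t_0=0$. Node $a$ owns the clusters $\{u:\varphi_a(u)\ge t_i\}$, with weights $t_i-t_{i-1}$.

All these quantities are determined within $O(\rho)$ hops, which gives (a). We have $\psi(u)=n/Z(u)$ and $Z(u)\ge\nu(u)\rho^{p+1}$, which gives (b). The endpoints of a link of length $0$ have the same value of every $\varphi_a$, which gives (c).

For (d), suppose that $v$ lies in some $T_{C,j}$. Then $v\in N(u,1)$ for some $u\in U_j$, and so $|N(v,p/2)|\le|N(u,p)|\le s_j$. Put

$$
x_a=\big(5\rho-1-\mathrm{len}(a,v)\big)_+,\qquad Z^-=n+\sum_ax_a^{p+1},\qquad Z^+=n+\sum_a(x_a+2)^{p+1}.
$$

On $N(v,1)$ we have $x_a^{p+1}/Z^+\le\varphi_a\le(x_a+2)^{p+1}/Z^-$. Every cluster with $v\in T_{C,j}$ splits $N(v,1)$. The clusters of $a$ that do so have total weight $\max\varphi_a-\min\varphi_a$, both taken over $N(v,1)$. Summing over $a$ gives

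$$
\sum_{C:\,v\in T_{C,j}}\theta_C\le\frac{Z^+}{Z^-}-\frac{Z^-}{Z^+}\le2\Big(\frac{Z^+}{Z^-}-1\Big).
$$

Let $\xi=(n/Z^-)^{1/(p+1)}\le1$. Minkowski's inequality in $\ell_{p+1}$ gives $Z^+/Z^-\le(1+2\xi)^{p+1}\le1+3^{p+1}\xi$. Finally, $x_a\ge2\rho-2\ge\rho$ for every $a\in N(u,3\rho)$, so $\xi\le2^{(j+1)/(p+1)}/\rho$. The sum is therefore at most $\delta_j$. ∎

### 5.3 Locally Computed Patches

Let $\alpha\in\{0,1\}$. A *patch* on a cluster $C$ with row sum $\alpha$ consists of:

- a matrix $A^C\in\mathcal S_G$ that vanishes on $(V\setminus C)\times(V\setminus C)$ and has $(A^C\mathbf 1)_u=\alpha$ for all $u\in C$;
- for each $j$, a matrix $Y^{C,j}\in\mathcal S_G$ supported on $T_{C,j}$ with $Y^{C,j}\mathbf 1=H^{C,j}\mathbf 1$, where $H^{C,j}=P_{C\cap U_j}A^CP_{V\setminus C}$.

The matrix $H^{C,j}$ holds weights of cut links and is also supported on $T_{C,j}$. The matrix $Y^{C,j}$ is its symmetric replacement. With $X^C=P_CA^CP_C$, the *contribution* and the *cost* of the patch are

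$$
\Delta^C=X^C+\sum_jY^{C,j},\qquad b_C=\|X^C\|_p^p+\sum_j\frac{\gamma^j}{\delta_j}\Big(\|H^{C,j}\|_p^p+\frac{\|Y^{C,j}\|_p^p}{s_j}\Big).
$$

Given one patch on each cluster, we write

$$
X=\sum_C\theta_CX^C,\quad H=\sum_{C,j}\theta_CH^{C,j},\quad Y=\sum_{C,j}\theta_CY^{C,j},\quad\Delta=X+Y,\quad b=\sum_C\theta_Cb_C .
$$

**Lemma 6.** *(a) For any patches with row sum $\alpha$, we have $\Delta\in\mathcal S_G$, $\ \Delta\mathbf 1=\alpha(\mathbf 1-\psi)$ and $X+H=\sum_C\theta_CP_CA^C$. Moreover,*

$$
\|X\|_p^p\le b\qquad\text{and}\qquad\|H\|_p^p+\|Y\|_p^p\lesssim\eta\,b .
$$

*(b) For every $A\in\mathcal S_G$ with $A\mathbf 1=\alpha\mathbf 1$, there are patches with row sum $\alpha$ such that $P_CA^C=P_CA$ for all $C$ and $b\lesssim\|A\|_p^p$.*

*Proof.* (a) By Lemma 5(c), $X^C+\sum_jH^{C,j}=P_CA^C$. The identities follow from this. The bound on $X$ is Lemma 3(b) with $\delta=1$.

Fix $j$ such that some $T_{C,j}$ is nonempty, so that $s_j\ge1$. Lemma 3(b), Lemma 5(d) and (9) give

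$$
\Big\|\sum_C\theta_CH^{C,j}\Big\|_p^p+\Big\|\sum_C\theta_CY^{C,j}\Big\|_p^p\le\delta_j^{p-1}\cdot\frac{s_j\delta_j}{\gamma^j}\,b\lesssim\gamma^j\eta\,b .
$$

Take $p$-th roots and sum the geometric series in $j$.

(b) Let $A^C=A-A_{V\setminus C}$, and obtain $Y^{C,j}$ from $H^{C,j}$ by Lemma 4. Since $H^{C,j}$ is a submatrix of $A_{T_{C,j}}$,

$$
b_C\lesssim\|A_C\|_p^p+\sum_j\frac{\gamma^j}{\delta_j}\|A_{T_{C,j}}\|_p^p .
$$

Multiply by $\theta_C$, sum over $C$, and apply Lemma 3(a). ∎

**Lemma 7.** *In $O(\rho)$ rounds the nodes can compute a feasible $W$ with $f(W)\lesssim(1+\eta)f^*$.*

*Proof.* For each cluster, the owner computes a patch with row sum $1$ and minimum cost, and sends it to the nodes involved. The output is $W=\Delta+\mathrm{diag}(\psi)$, which is feasible by Lemma 6(a).

Lemma 6(b), applied to $W_{(p)}$, shows that the chosen patches have $b\lesssim f^*$. Hence $\|\Delta\|_p^p\lesssim(1+\eta)f^*$.

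Row $u$ of $W_{(p)}^{p/2}$ sums to $1$ and has at most $|N(u,p/2)|$ nonzero entries. Its squared norm is thus at least $1/|N(u,p/2)|$. These squared norms sum to $f^*$, so Lemma 5(b) gives $\sum_u\psi(u)^p\le\sum_u\psi(u)\le\eta f^*$. ∎

### 5.4 Refinement of the Weights

To reduce the error below a constant, we apply the same construction to the difference between the current weights and the optimal ones. For a symmetric matrix $W$, let $\Gamma=pW^{p-1}$ be the gradient of $f$ at $W$, and put

$$
D(A)=f(W+A)-f(W)-\langle\Gamma,A\rangle,\qquad Q(A)=\|AW^k\|_2^2+\|A\|_p^p .
$$

**Lemma 8.** *For all symmetric $W$ and $A$, we have $D(A)\asymp Q(A)$.*

*Proof.* Work in an orthonormal eigenbasis of $W$, with eigenvalues $\lambda_a$.

*Lower bound.* The polynomial $t\mapsto D(tA)$ is convex, and it vanishes at $0$ together with its derivative. On $[0,1]$ it therefore lies between $0$ and $D(A)$. Its degree is at most $p$, so all its coefficients are $\lesssim D(A)$.

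The coefficient of $t^p$ is $\|A\|_p^p$. The coefficient of $t^2$ is $\frac p2\sum_{a,b}A_{ab}^2\,h(\lambda_a,\lambda_b)$, where

$$
h(x,y)=\sum_{i+j=2k}x^iy^j=\frac{x^{2k}+y^{2k}}2+\frac{(x+y)^2}2\sum_{i+j=k-1}x^{2i}y^{2j}.
$$

So this coefficient is at least $\|AW^k\|_2^2$.

*Upper bound.* The quantity $D(A)$ is the sum of the traces of the words of length $p$ in $W$ and $A$ that contain $A$ at least twice. Let $\Lambda$ be the largest absolute value of such a trace. It suffices to show $\Lambda\le Q(A)$, and we may assume $\Lambda>0$.

Among the words attaining $\Lambda$, consider those with the least number $m$ of letters $A$. Choose one of them whose longest cyclic run of $A$'s is as long as possible.

If $m=2$, then for some $i+j=2k$ the weighted AM–GM inequality gives

$$
\Lambda\le\sum_{a,b}A_{ab}^2|\lambda_a|^i|\lambda_b|^j\le\|AW^k\|_2^2 .
$$

Let $m\ge3$. Suppose that a cyclic shift of the word is written as $FF'$, with two halves of length $p/2$ that both contain $A$. Then $\Lambda^2\le\mathrm{Tr}(FF^T)\,\mathrm{Tr}(F'F'^T)\le\Lambda^2$, so the word $FF^T$ also attains $\Lambda$.

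If some half had fewer than $m/2$ letters $A$, its complement would have more than $m/2$. Shifting one position at a time, we would find a half with exactly $\lceil m/2\rceil-1\ge1$ letters $A$, which contradicts the minimality of $m$. So every half has exactly $m/2$ letters $A$.

If the longest run were shorter than $p/2$, we could let $F$ end with it. Then $FF^T$ would have $m$ letters $A$ and a longer run, again a contradiction. Hence some half equals $A^{p/2}$. It follows that $m=p$ and $\Lambda=\|A\|_p^p$. ∎

Let $\beta=\beta(\rho)=\eta(\rho)^{2/(p-2)}$ if $p\ge4$, and let $\beta=0$ if $p=2$.

**Lemma 9.** *There are constants $\eta_0,c_1\in(0,1)$ and $K_1$ with the following property. If $\eta\le\eta_0$ and the nodes hold a feasible $W$, then in $O(\rho)$ rounds they can compute a feasible $W'$ with*

$$
f(W')-f^*\le(1-c_1)\big(f(W)-f^*\big)+K_1\beta f(W).
$$

*Proof.* Hölder's inequality gives $\|RW^k\|_2^2\le\|R\|_p^2\|W\|_p^{2k}$ for every matrix $R$. For $0<\tau\le1$, considering whether or not $\|R\|_p^2\le\tau^{1/k}\|W\|_p^2$ gives

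$$
Q(R)\le\tau^{1/k}f(W)+\frac2\tau\|R\|_p^p. \tag{10}
$$

For $p=2$ the first term on the right is omitted, here and below.

*The local programs.* For patches with row sum $0$, put

$$
Q_C=\|P_CA^CW^k\|_2^2+b_C,\qquad\bar Q=\sum_C\theta_CQ_C .
$$

Write $\Delta=(X+H)+(Y-H)$. Each row of $X+H$ is a combination of the corresponding rows of the matrices $P_CA^C$, with total weight at most $1$. Convexity and Lemma 6(a) therefore give $Q(X+H)\lesssim\bar Q$. Lemma 6(a) and (10) with $\tau=\eta$ give $Q(Y-H)\lesssim\beta f(W)+b$.

Since $Q(R+R')\lesssim Q(R)+Q(R')$, Lemma 8 provides a constant $K_2$ with $D(\Delta)\le K_2(\bar Q+\beta f(W))$. Equivalently,

$$
f(W+\Delta)\le f(W)+\sum_C\theta_C\Phi_C+K_2\beta f(W),\qquad\Phi_C:=\langle\Gamma,\Delta^C\rangle+K_2Q_C. \tag{11}
$$

The function $\Phi_C$ is convex in the patch, and it involves only weights within $O(p)$ hops of $C$. It attains its minimum, because $b_C$ is the $p$-th power of a norm on the space of patches. Each owner chooses a minimizing patch for each of its clusters. The output is $W'=W+\Delta$, which is feasible.

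*A comparison choice.* By (11), it suffices to exhibit patches for which $\sum_C\theta_C\Phi_C$ is small. Let $A=W_{(p)}-W$ and $g=f(W)-f^*$. Then

$$
\langle\Gamma,A\rangle=-g-D(A).
$$

Take the patches given by Lemma 6(b) for $A$. They satisfy $\bar Q\lesssim Q(A)\lesssim D(A)$ and $X+H=A-\mathrm{diag}(\psi)A$. The matrix

$$
R=\Delta-A=Y-H-\mathrm{diag}(\psi)A
$$

lies in $\mathcal S_G$ and has zero row sums. By Lemmas 5(b), 6 and 8, it satisfies $\|R\|_p^p\lesssim\eta\,D(A)$.

Lemma 8 and (10) with $\tau=\eta/\eta_0$ give

$$
D(-2R)\lesssim(\eta/\eta_0)^{1/k}f(W)+\eta_0D(A).
$$

Fix $\eta_0$ small enough that $D(-2R)\le K_3\beta f(W)+D(A)$ for a constant $K_3$. The matrix $W-2R$ is feasible, so $f(W-2R)\ge f^*$. This reads $2\langle\Gamma,R\rangle\le g+D(-2R)$, and hence

$$
\langle\Gamma,\Delta\rangle=\langle\Gamma,A\rangle+\langle\Gamma,R\rangle\le-\tfrac12\big(g+D(A)\big)+K_3\beta f(W).
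$$

Finally, multiply all these patches by a constant $t\in(0,1)$, small enough that $K_2t\,\bar Q\le D(A)/2$. The scaled patches satisfy

$$
\sum_C\theta_C\Phi_C\le t\langle\Gamma,\Delta\rangle+K_2t^2\bar Q\le-\tfrac t2\,g+K_3\beta f(W).
$$

The minimizing patches do at least as well. By (11), the lemma holds with $c_1=t/2$ and $K_1=K_2+K_3$. ∎

### 5.5 Complexity of the Algorithm

**Proposition 2.** *For all $n,r\ge1$ there is a deterministic $r$-round algorithm whose relative error, on every network with at most $n$ nodes, is at most a constant times*

- *$\eta(r)$, if $\eta(r)\ge1$;*
- *$\eta(r)^{2/(p-2)}$, if $\eta(r)\le1$ and $p\ge4$;*
- *$\exp(-c_2\,r/n^{1/3})$, if $\eta(r)\le1$ and $p=2$, where $c_2>0$ is a constant.*

*Proof.* If $r$ is below a constant, output $W=I$, for which $f(W)\le nf^*$. Otherwise use Lemma 7 with $\rho\asymp r$. In both cases the error is $\lesssim1+\eta(r)$. This proves the claim for $r$ up to any constant multiple of $n^{1/(p+1)}$.

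For larger $r$, choose an integer $\rho_0\asymp n^{1/(p+1)}$ with $\rho_0\ge p$, $\ \eta(\rho_0)\le\eta_0$ and $K_1\beta(\rho_0)\le c_1/2$. Lemma 7 at scale $\rho_0$ gives an initial relative error $\epsilon_0\lesssim1$. By Lemma 9, a refinement step at any scale $\rho\ge\rho_0$ turns an error $\epsilon$ into an error of at most

$$
(1-c_1/2)\,\epsilon+K_1\beta(\rho).
$$

If $p=2$, then $\beta=0$. There is time for $\Omega(r/\rho_0)$ steps at scale $\rho_0$, which gives the claim.

If $p\ge4$, run phases $i=1,2,\dots$ at scales $\rho_i=2^i\rho_0$. Each phase has a constant number $m$ of steps, chosen so that $(1-c_1/2)^m\le\frac12\,2^{-(p+1)/k}$. The error $\epsilon_i$ after phase $i$ then satisfies

$$
\frac{\epsilon_i}{\beta(\rho_i)}\le\frac12\cdot\frac{\epsilon_{i-1}}{\beta(\rho_{i-1})}+\frac{2K_1}{c_1}.
$$

Since $\beta(\rho_0)\asymp1$, we get $\epsilon_i\lesssim\beta(\rho_i)$ for all $i$. The initialization and the first $i$ phases take $O(\rho_i)$ rounds in total. So within $r$ rounds we can complete a phase with $\rho_i\asymp r$. ∎

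Combining the two bounds gives the main result.

**Proposition 3.** *Fix an even $p\ge2$. In the model of Section 2.1, there is $c>0$ such that (1) holds for all $1\le r\le c\,n^{1/3}$. For every fixed $\epsilon>0$, the least number of rounds that guarantees relative error at most $\epsilon$ is $\Theta(n^{1/(p+1)})$ as $n\to\infty$, with constants depending on $p$ and $\epsilon$.*

*Proof.* Relation (1) follows from Propositions 1 and 2. If $r$ is a small enough multiple of $n^{1/(p+1)}$, Proposition 1 shows that the error exceeds $\epsilon$. If $r$ is a large enough multiple, Proposition 2 shows that it is below $\epsilon$. ∎

**Remark.** The algorithm counts rounds only. Owners collect whole neighborhoods and solve convex programs on them, so messages can be much larger than in the gradient method of [2]. Like $W_{(p)}$ itself for small $p$ [2], the output need not make the consensus protocol converge.

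## 6 Conclusion

For fixed even $p$, selecting consensus weights by Schatten $p$-norm minimization takes $\Theta(n^{1/(p+1)})$ rounds in the worst case, for any fixed relative error in the objective, when message size and local computation are unrestricted. The $p/2$ hops needed by one gradient step therefore do not reflect the locality of the problem. For $r\le c\,n^{1/3}$, relation (1) gives the best possible accuracy after $r$ rounds up to constant factors.

Three questions remain open. We do not know the exact order of the error when $r$ is much larger than $n^{1/3}$. We do not know whether the upper bounds can be attained with short messages. Our hard networks have large degrees, and we have not determined the trade-off under a bound on the degree.
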